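\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Bb}{\mathcal{B}_b}
\newcommand{\bE}{\bm{E}}
\newcommand{\Ebb}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}

\title{The divide-and-conquer sequential Monte Carlo algorithm:\\ a short proof of its central limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the central limit theorems of Kuntz, Crucinio, and Johansen for the divide-and-conquer sequential Monte Carlo (DaC-SMC) algorithm, under their hypotheses and with their variance formulas. The proof is one induction over the tree and rests on two lemmas. We bound the variance of each particle approximation using the $L^2$ norm of the test function instead of its supremum norm. Such bounds multiply when independent approximations are merged, and this disposes of the product terms that make the original proof long. The same induction recovers the algorithm's unbiasedness, $L^p$ inequalities, laws of large numbers, and bias estimates, the last without lower bounds on the weights.
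\end{abstract}

{\small
\noindent\emph{MSC2020 subject classifications:} Primary 65C05; secondary 60F05, 60F15.

\noindent\emph{Keywords and phrases:} central limit theorem, interacting particle systems, product-form estimators, tensorization.\par}

\tableofcontents

\section{Introduction}\label{sec:intro}

Many large inference problems can be cut into pieces that are solved separately and then reassembled. The \emph{divide-and-conquer sequential Monte Carlo} (\emph{DaC-SMC}) algorithm of Lindsten et al.~\cite{Lindsten2017} organizes such computations along a tree: each node merges the independent particle populations produced by its children and draws a new population from the result. Its uses include parallel smoothing in hidden Markov models~\cite{Corenflos2022} and the joining of Bayesian submodels~\cite{Liu2026}. Its limit theory was developed by Kuntz, Crucinio, and Johansen~\cite{KCJ} and culminates in central limit theorems (CLTs) with explicit variances~\cite[Theorem~6]{KCJ}. Here we prove those CLTs by a much shorter route.

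What separates DaC-SMC from ordinary sequential Monte Carlo (SMC) is that merging multiplies errors. If $\alpha^N$ and $\beta^N$ are independent approximations of measures $\alpha$ and $\beta$, then the error of $\alpha^N\times\beta^N$ contains the term $(\alpha^N-\alpha)\times(\beta^N-\beta)$, and one has to show that this term is $o(N^{-1/2})$. Our observation is that this becomes immediate once the error bounds for the factors are written in the form
\begin{equation}\label{eq:key}
\Ebb{(\alpha^N-\alpha)(\varphi)^2}\leq\frac{C\alpha(\varphi^2)}{N}.
\end{equation}
The right-hand side is an integral, so it commutes with expectations. We can therefore apply~\eqref{eq:key} in one variable and then in the other, gaining a factor of $N^{-1}$ each time. Moreover, \eqref{eq:key} survives resampling by the law of total variance.

\subsection{Relation to the literature and contributions}\label{sec:lit}

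Consistency, and unbiasedness of the normalizing constant estimates, were shown for forms of DaC-SMC in~\cite{Lindsten2017}, and $L^p$ bounds with explicit constants for a smoothing version in~\cite{Corenflos2022}. Earlier, Chan, Heng, and Jasra~\cite{Chan2016} proved asymptotic normality for estimators that combine separate particle filters run on segments of a time series. The closest work to ours is~\cite{KCJ}, which contains the only proof we know of the CLTs on general trees (we follow the numbering of its arXiv version). That proof takes up Appendices~C, F, and~G of~\cite{KCJ} and involves thirteen lemmas. It establishes $L^p$ inequalities by one induction over nodes and a product $L^2$ inequality by a second induction over pairs of nodes. It then expands the total error into local errors, whose joint limit comes from a martingale CLT.

Our tools are classical. Proving a CLT for SMC one step at a time with conditional characteristic functions is the method of Chopin~\cite{Chopin2004}; see also~\cite{Douc2008}. Working with unnormalized measures, which are unbiased and evolve linearly, is standard~\cite{DelMoral2004}. Variance bounds for ordinary SMC in terms of integral norms of the test function appear in~\cite{Eberle2013,Schweizer2012}. The splitting of a product's error into linear terms and a remainder goes back to Hoeffding~\cite{Hoeffding1948} and is used in~\cite{Kuntz2022,KCJ}, and conditioning on one of the factors is also done in~\cite{KCJ}. Applying~\eqref{eq:key} twice is the usual proof that a tensor product of bounded operators between $L^2$ spaces is bounded. What we add is the choice of induction hypothesis that lets these tools finish the job. It yields the following.
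\begin{itemize}
\item \emph{A two-lemma proof of the CLTs.} We prove~\cite[Theorem~6]{KCJ} in full (Theorem~\ref{thm:clt}). Besides elementary integration, we use only L\'evy's continuity theorem and Slutsky's theorem. We assume no result about particle systems or U-statistics, and no other CLT.
\item \emph{The remaining convergence results.} Theorems~1--5 and~7 of~\cite{KCJ} follow with little extra work (Theorems~\ref{thm:rest} and~\ref{thm:cross}). For the bias, we use an argument known for importance sampling~\cite{Agapiou2017} and particle filters~\cite{Crisan2014}. It removes the lower bounds on the weights assumed in~\cite[Theorem~4]{KCJ}.
\end{itemize}

\subsection{Paper structure}
Section~\ref{sec:background} describes the two operations from which DaC-SMC is built, and Section~\ref{sec:dac} assembles them. Section~\ref{sec:theory} states the results and explains the method, and Section~\ref{sec:discussion} comments on its scope. Appendix~\ref{app:clt} contains the entire proof of the CLTs. Appendix~\ref{app:rest}, on which the CLTs do not depend, treats the other results.

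\section{Background: Product-form estimators and sequential Monte Carlo}\label{sec:background}

We write $\Bb(S)$ for the bounded measurable real functions on a measurable space $S$, $\norm{\cdot}$ for the supremum norm, and $\Rightarrow$ for convergence in distribution as $N\to\infty$. For a finite, possibly signed, measure $\nu$ and a non-negative kernel $Q$, we set
\[
\nu(\varphi):=\int\varphi\,d\nu,\qquad (Q\varphi)(x):=\int Q(x,dy)\varphi(y),\qquad (\nu Q)(\varphi):=\nu(Q\varphi).
\]
If $\nu$ is a measure on only some of the arguments of $\varphi$, then $\nu(\varphi)$ is a function of the others.

\subsection{Product-form estimators}\label{sec:product}
A \emph{particle measure} on $S$ is a random measure $\nu=\sum_{i=1}^kW_i\delta_{X_i}$, with $k$ fixed, random points $X_i$, and bounded non-negative random weights $W_i$. Independence of particle measures, and conditioning on them, refer to their lists of weights and points. For $\varphi$ in $\Bb(S\times S')$, the quantity $\nu(\varphi)(y)=\sum_iW_i\varphi(X_i,y)$ is bounded and jointly measurable in $y$ and the outcome. This justifies all uses of Fubini's theorem below.

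The \emph{product step} takes independent particle measures $\alpha^N$ on $S$ and $\beta^N$ on $S'$ and returns the particle measure $\alpha^N\times\beta^N$. In the language of~\cite{Kuntz2022}, this is a product-form estimator.

\subsection{Sequential Monte Carlo}\label{sec:sampling}
Let $\alpha^N$ be a particle measure on $S$ with positive mass, and let $Q$ be a kernel from $S$ to $S'$ such that $Q1$ is bounded and everywhere positive. The \emph{sampling step} with kernel $Q$ returns
\begin{equation}\label{eq:sampling}
\eta^N:=\frac{\alpha^N(Q1)}{N}\sum_{n=1}^N\delta_{X^n},\quad\text{where, given $\alpha^N$,}\quad X^1,\dots,X^N\overset{\text{i.i.d.}}{\sim}\frac{\alpha^NQ}{\alpha^N(Q1)}.
\end{equation}
This is one full iteration of SMC: re-weighting by $Q1$, multinomial resampling, and mutation by the Markov kernel $Q/Q1$. We never need to consider these three operations separately.

\section{The divide-and-conquer sequential Monte Carlo algorithm}\label{sec:dac}

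\subsection{Problem definition}
The setting is that of~\cite{KCJ}. Let $\T$ be a finite rooted tree. For a node $u$, let $\Ch_u$ be its set of children and $\T_u$ the subtree formed by $u$ and its descendants. Each node carries an arbitrary measurable space $E_u$, and we equip
\[
\bE_u:=\prod_{v\in\T_u}E_v,\qquad \bE_{\Ch_u}:=\prod_{v\in\Ch_u}\bE_v
\]
with the product $\sigma$-algebras. At each node, we wish to approximate a finite \emph{target} measure $\rho_u$ on $\bE_u$, its mass $Z_u:=\rho_u(1)$, and its normalization $\mu_u:=\rho_u/Z_u$.

\subsection{The algorithm}\label{sec:alg}
For each $u$, the user supplies a finite \emph{auxiliary measure} $\gamma_{u_-}$ on $\bE_{\Ch_u}$ and a Markov \emph{proposal kernel} $K_u$ from $\bE_{\Ch_u}$ to $E_u$. Empty products of spaces are single points, and empty products of measures are unit masses. At a leaf, $\gamma_{u_-}$ is this unit mass and $K_u$ is just a probability distribution on $E_u$. We define
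\[
\gamma_u(dx,dy):=\gamma_{u_-}(dx)K_u(x,dy),\qquad \cZ_u:=\gamma_u(1),\qquad \pi_u:=\gamma_u/\cZ_u,
\]
and $\gamma_I:=\prod_{v\in I}\gamma_v$ for $I\subseteq\Ch_u$.

\begin{assumption}\label{ass:pos}
For every node $u$, there are everywhere positive densities $w_{u_-}=d\gamma_{u_-}/d\gamma_{\Ch_u}$ and $w_u=d\rho_u/d\gamma_u$.
\end{assumption}

In particular, $w_{u_-}=1$ at leaves, and all the masses $\cZ_u$ and $Z_u$ are positive. Algorithm~\ref{alg:dac}, which is~\cite[Algorithm~4]{KCJ}, produces an approximation $\gamma_u^N$ of $\gamma_u$. The targets are estimated by
\[
\rho_u^N(\varphi):=\gamma_u^N(w_u\varphi),\qquad Z_u^N:=\rho_u^N(1),\qquad \mu_u^N:=\rho_u^N/Z_u^N.
\]

\begin{algorithm}[ht]
\caption{dac\_smc$(u)$ with $N$ particles.}\label{alg:dac}
\begin{algorithmic}[1]
\STATE \emph{Recurse:} obtain $\gamma_v^N=\text{dac\_smc}(v)$ independently for each $v$ in $\Ch_u$.
\STATE \emph{Product:} form $\gamma_{\Ch_u}^N=\prod_{v\in\Ch_u}\gamma_v^N$ and put $\cZ_u^N=\gamma_{\Ch_u}^N(w_{u_-})$.
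\STATE \emph{Sample:} independently for $n\leq N$, draw $\bm{X}_{u_-}^n\sim w_{u_-}\gamma_{\Ch_u}^N/\cZ_u^N$ and then $X_u^n\sim K_u(\bm{X}_{u_-}^n,\cdot)$.
\STATE \emph{Return:} $\gamma_u^N=N^{-1}\cZ_u^N\sum_{n=1}^N\delta_{(\bm{X}_{u_-}^n,X_u^n)}$.
\end{algorithmic}
\end{algorithm}

Lines 3--4 are exactly the sampling step~\eqref{eq:sampling} applied to $\gamma_{\Ch_u}^N$ with the kernel
\[
(Q_u\varphi)(x):=w_{u_-}(x)\int K_u(x,dy)\varphi(x,y),
\]
which satisfies $Q_u1=w_{u_-}$ and $\gamma_{\Ch_u}Q_u=\gamma_u$.

\section{Theoretical characterization}\label{sec:theory}

The second and last standing hypothesis of~\cite{KCJ} is the following.

\begin{assumption}\label{ass:bdd}
For every node $u$, the functions $w_{u_-}$ and $w_u$ are bounded.
\end{assumption}

Since $\gamma_u^N$ has mass $\cZ_u^N\leq\norm{w_{u_-}}\prod_{v\in\Ch_u}\cZ_v^N$, the two assumptions give
\begin{equation}\label{eq:mass}
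0<\cZ_u^N\leq\prod_{v\in\T_u}\norm{w_{v_-}}\quad\forall N\geq1.
\end{equation}

The asymptotic variances are expressed through kernels $\Gamma_{v,u}$ from $\bE_v$ to $\bE_u$, for $v$ in $\T_u$. As in~\cite{KCJ}, $\Gamma_{u,u}$ is the identity and
\begin{equation}\label{eq:Gamma}
\Gamma_{v,u}\varphi:=\gamma_{\Ch_u\setminus\{v\}}(Q_u\varphi),\qquad \Gamma_{r,u}:=\Gamma_{r,v}\Gamma_{v,u},\qquad\forall v\in\Ch_u,\enskip r\in\T_v.
\end{equation}
Fubini's theorem gives $\gamma_v\Gamma_{v,u}=\gamma_u$ for the children $v$ of $u$, and hence for all $v$ in $\T_u$.

\begin{theorem}[{Central limit theorems; \cite[Theorem~6]{KCJ}}]\label{thm:clt}
Let Assumptions~\ref{ass:pos}--\ref{ass:bdd} hold. For every node $u$ and every $\varphi$ in $\Bb(\bE_u)$,
\[
N^{1/2}(\rho_u^N(\varphi)-\rho_u(\varphi))\Rightarrow\mathcal{N}(0,\sigma^2_{\rho_u}(\varphi)),\qquad
N^{1/2}(\mu_u^N(\varphi)-\mu_u(\varphi))\Rightarrow\mathcal{N}(0,\sigma^2_{\mu_u}(\varphi)),
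\]
with
\begin{align*}
\sigma^2_{\rho_u}(\varphi)&:=\sum_{v\in\T_u}\pi_v\big([\cZ_v\Gamma_{v,u}[w_u\varphi]-\rho_u(\varphi)]^2\big),\\
\sigma^2_{\mu_u}(\varphi)&:=\sum_{v\in\T_u}\pi_v\big([\cZ_v\Gamma_{v,u}[w_uZ_u^{-1}[\varphi-\mu_u(\varphi)]]]^2\big).
\end{align*}
Moreover, writing $\mu_u^v$ for the marginal of $\mu_u$ on $\bE_v$,
\begin{equation}\label{eq:Zclt}
N^{1/2}(Z_u^N-Z_u)\Rightarrow\mathcal{N}\bigg(0,\;Z_u^2\sum_{v\in\T_u}\pi_v\Big(\Big[\frac{d\mu_u^v}{d\pi_v}-1\Big]^2\Big)\bigg).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:clt}.\end{proof}

The next statement collects~\cite[Theorems~1--5]{KCJ}. In it, $\norm{Y}_p:=\Ebb{|Y|^p}^{1/p}$, and the runs for different $N$ may be coupled in any way.

\begin{theorem}[Unbiasedness, $L^p$ inequalities, bias, and strong laws]\label{thm:rest}
Let Assumptions~\ref{ass:pos}--\ref{ass:bdd} hold, and fix a node $u$ and $p\geq1$. There is a $C<\infty$ such that, for all $N\geq1$ and $\varphi$ in $\Bb(\bE_u)$:
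\begin{enumerate}
\item[(a)] $\Ebb{\rho_u^N(\varphi)}=\rho_u(\varphi)$;
\item[(b)] $\norm{\rho_u^N(\varphi)-\rho_u(\varphi)}_p$ and $\norm{\mu_u^N(\varphi)-\mu_u(\varphi)}_p$ are at most $C\norm{\varphi}N^{-1/2}$;
\item[(c)] $|\Ebb{\mu_u^N(\varphi)}-\mu_u(\varphi)|\leq C\norm{\varphi}N^{-1}$.
\end{enumerate}
Furthermore, $\rho_u^N(\varphi)\to\rho_u(\varphi)$ and $\mu_u^N(\varphi)\to\mu_u(\varphi)$ almost surely. If every $E_v$ is a Polish space with its Borel $\sigma$-algebra, then, almost surely, $\rho_u^N\to\rho_u$ and $\mu_u^N\to\mu_u$ weakly.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rest}.\end{proof}

\subsection{Methods of proof}\label{sec:methods}

We carry three properties up the tree together: unbiasedness, the variance bound~\eqref{eq:key}, and asymptotic normality. Lemma~\ref{lem:product} shows that the product step preserves them, and Lemma~\ref{lem:sampling} does the same for the sampling step. Unbiasedness is what takes~\eqref{eq:key} through the sampling step. In turn, \eqref{eq:key} makes the conditional variances converge and the products of errors vanish. We normalize only once, at the very end.

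The choice of norm in~\eqref{eq:key} matters. Had we used $\norm{\varphi}^2$ in place of $\alpha(\varphi^2)$, conditioning on $\beta^N$ would have left us with $\sup_x|(\beta^N-\beta)(\varphi(x,\cdot))|$, which need not tend to zero. For instance, this supremum equals one if $\beta^N$ is the empirical distribution of a sample from the uniform law $\beta$ on $[0,1]$, $x$ ranges over sequences in $[0,1]$, and $\varphi(x,y)$ indicates whether $y$ occurs in $x$. Accordingly, the conditioning argument in~\cite[Lemma~3]{KCJ} bounds the product of two errors only by $\mathcal{O}(N^{-1/2})$, and the rate $\mathcal{O}(N^{-1})$ in~\cite[Theorem~7]{KCJ} is given a separate appendix there. With~\eqref{eq:key}, the supremum over $x$ becomes an integral, and that rate takes a single display. Because $(\gamma_u\times\gamma_v)(\varphi^2)\leq\cZ_u\cZ_v\norm{\varphi}^2$, the following contains~\cite[Theorem~7]{KCJ}.

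\begin{theorem}[Product $L^2$ inequality]\label{thm:cross}
Let Assumptions~\ref{ass:pos}--\ref{ass:bdd} hold, and let $\T_u$ and $\T_v$ be disjoint. For some $C<\infty$,
\[
\Ebb{\big[(\gamma_u^N-\gamma_u)\times(\gamma_v^N-\gamma_v)\big](\varphi)^2}\leq\frac{C\,(\gamma_u\times\gamma_v)(\varphi^2)}{N^2}\quad\forall N\geq1,\enskip\varphi\in\Bb(\bE_u\times\bE_v).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rest}.\end{proof}

\section{Discussion}\label{sec:discussion}

With~\eqref{eq:key} in the induction hypothesis, the CLT for DaC-SMC costs one short lemma more than the CLT for ordinary SMC. Neither of our lemmas refers to the tree or to the particular form of $Q_u$. They therefore also cover schemes that insert further sampling steps between merges, such as a fixed tempering schedule with bounded positive weights and multinomial resampling at every stage.

The argument has limits. It relies on the boundedness of the weights, notably through~\eqref{eq:mass}, and on the conditional independence provided by multinomial resampling. Its non-asymptotic constants can grow exponentially with the size of the tree; see~\cite{Corenflos2022} for polynomial bounds in a smoothing problem. Finally, we have not revisited the results of~\cite{KCJ} on optimal proposals and on the comparison with standard SMC (Theorems~8 and~9 there).

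\appendix

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

The following definition is our induction hypothesis.

\begin{definition}
A sequence $(\alpha^N)_{N\geq1}$ of particle measures on $S$ is a \emph{regular approximation} of a finite measure $\alpha$, with \emph{asymptotic variance} $\sigma_\alpha^2(\cdot)$, if there is a $C_\alpha<\infty$ such that, for every $\varphi$ in $\Bb(S)$,
\begin{align}
&\Ebb{\alpha^N(\varphi)}=\alpha(\varphi)\quad\forall N\geq1,\tag{R1}\label{R1}\\
&N\Var(\alpha^N(\varphi))\leq C_\alpha\,\alpha(\varphi^2)\quad\forall N\geq1,\tag{R2}\label{R2}\\
&N^{1/2}(\alpha^N-\alpha)(\varphi)\Rightarrow\mathcal{N}(0,\sigma_\alpha^2(\varphi)).\tag{R3}\label{R3}
\end{align}
\end{definition}

\begin{lemma}[Product step]\label{lem:product}
Let $\alpha^N$ and $\beta^N$ be regular approximations of $\alpha$ and $\beta$ that are independent for each $N$. Then $\alpha^N\times\beta^N$ is a regular approximation of $\alpha\times\beta$ with asymptotic variance $\sigma_\alpha^2(\beta(\varphi))+\sigma_\beta^2(\alpha(\varphi))$.
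\end{lemma}

\begin{proof}
With $A^N:=N^{1/2}(\alpha^N-\alpha)$ and $B^N:=N^{1/2}(\beta^N-\beta)$,
\begin{equation}\label{eq:three}
N^{1/2}(\alpha^N\times\beta^N-\alpha\times\beta)(\varphi)=A^N(\beta(\varphi))+B^N(\alpha(\varphi))+N^{-1/2}A^N(B^N(\varphi)).
\end{equation}
Conditioning on $\beta^N$ makes $B^N(\varphi)$ a fixed bounded function and does not change the law of $\alpha^N$. Hence, all three terms have mean zero, which proves~\eqref{R1}. The same conditioning with~\eqref{R2} for $\alpha^N$, followed by Fubini's theorem and~\eqref{R2} for $\beta^N$, gives
\begin{equation}\label{eq:tensor}
\begin{aligned}
\Ebb{A^N(B^N(\varphi))^2}&\leq C_\alpha\Ebb{\alpha\big(B^N(\varphi)^2\big)}\\
&=C_\alpha\int\Ebb{B^N(\varphi(x,\cdot))^2}\alpha(dx)\leq C_\alpha C_\beta\,(\alpha\times\beta)(\varphi^2).
\end{aligned}
\end{equation}
By~\eqref{R2} and the Cauchy--Schwarz inequality, the first term in~\eqref{eq:three} has second moment at most $C_\alpha\alpha(\beta(\varphi)^2)\leq C_\alpha\beta(1)(\alpha\times\beta)(\varphi^2)$, and symmetrically for the second term. Together with~\eqref{eq:tensor}, this proves~\eqref{R2}. Finally, the first two terms in~\eqref{eq:three} are independent and asymptotically normal, with variances $\sigma_\alpha^2(\beta(\varphi))$ and $\sigma_\beta^2(\alpha(\varphi))$, while the third tends to zero in $L^2$ by~\eqref{eq:tensor}. This proves~\eqref{R3}.
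\end{proof}

\begin{lemma}[Sampling step]\label{lem:sampling}
Let $\alpha^N$, $Q$, and $\eta^N$ be as in Section~\ref{sec:sampling}. Suppose that $\alpha^N$ is a regular approximation of $\alpha$ and that $\alpha^N(Q1)\leq b$ for a constant $b$ and all $N$. Then $\eta^N$ is a regular approximation of $\eta:=\alpha Q$ with asymptotic variance $\sigma_\alpha^2(Q\varphi)+s^2$, where $s^2:=\eta(1)\eta(\varphi^2)-\eta(\varphi)^2$.
\end{lemma}

\begin{proof}
Put $\xi_n:=\alpha^N(Q1)\varphi(X^n)-\alpha^N(Q\varphi)$, so that
\begin{equation}\label{eq:two}
N^{1/2}(\eta^N-\eta)(\varphi)=N^{1/2}(\alpha^N-\alpha)(Q\varphi)+N^{-1/2}\sum_{n=1}^N\xi_n=:U_N+V_N.
\end{equation}
Given $\alpha^N$, the term $U_N$ is fixed, and the $\xi_n$ are i.i.d.\ and bounded by $2b\norm{\varphi}$, with mean zero and variance
\[
s_N^2:=\alpha^N(Q1)\,\alpha^N(Q[\varphi^2])-\alpha^N(Q\varphi)^2\leq b\,\alpha^N(Q[\varphi^2]).
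\]
Thus $U_N$ and $V_N$ are centred and uncorrelated, and~\eqref{R1} follows. So does~\eqref{R2}: using \eqref{R1}--\eqref{R2} for $\alpha^N$ and the Cauchy--Schwarz inequality $(Q\varphi)^2\leq\norm{Q1}\,Q[\varphi^2]$,
\[
N\Var(\eta^N(\varphi))=\Ebb{U_N^2}+\Ebb{s_N^2}\leq C_\alpha\alpha((Q\varphi)^2)+b\,\alpha(Q[\varphi^2])\leq(C_\alpha\norm{Q1}+b)\,\eta(\varphi^2).
\]

For~\eqref{R3}, fix a real $t$. As the $\xi_n$ are uniformly bounded, Taylor's theorem gives
\[
\Ebb{e^{itV_N}\,\middle|\,\alpha^N}=\Big(1-\frac{t^2s_N^2}{2N}+\mathcal{O}(N^{-3/2})\Big)^N=e^{-t^2s_N^2/2}+\mathcal{O}(N^{-1/2}),
\]
with implied constants depending only on $t$ and $b\norm{\varphi}$. By \eqref{R1}--\eqref{R2}, $\alpha^N(f)\to\alpha(f)$ in probability for each $f$ in $\Bb(S)$, so $s_N^2\to s^2$ in probability. By bounded convergence, the conditional expectation above tends to $e^{-t^2s^2/2}$ in $L^1$. Therefore,
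\[
\Ebb{e^{it(U_N+V_N)}}=e^{-t^2s^2/2}\,\Ebb{e^{itU_N}}+o(1)\to e^{-t^2(s^2+\sigma_\alpha^2(Q\varphi))/2},
\]
and L\'evy's continuity theorem yields~\eqref{R3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We show, by induction from the leaves upwards, that $\gamma_u^N$ is a regular approximation of $\gamma_u$ with asymptotic variance
\begin{equation}\label{eq:vargamma}
\sigma_{\gamma_u}^2(\varphi)=\sum_{v\in\T_u}\Var_{\pi_v}(\cZ_v\Gamma_{v,u}\varphi),
\end{equation}
where $\Var_\pi(f):=\pi([f-\pi(f)]^2)$. Suppose that this holds for all children of $u$ (at a leaf, there is nothing to suppose). The empty product is a regular approximation of itself with variance zero, and the children's outputs are independent. Multiplying them in one at a time, Lemma~\ref{lem:product} shows that $\gamma_{\Ch_u}^N$ is a regular approximation of $\gamma_{\Ch_u}$ with asymptotic variance $\sum_{v\in\Ch_u}\sigma^2_{\gamma_v}(\gamma_{\Ch_u\setminus\{v\}}(\cdot))$. By~\eqref{eq:mass}, we may apply Lemma~\ref{lem:sampling} with $Q=Q_u$. So, $\gamma_u^N$ is a regular approximation of $\gamma_u$ with asymptotic variance
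\[
\sum_{v\in\Ch_u}\sigma^2_{\gamma_v}(\Gamma_{v,u}\varphi)+\Var_{\pi_u}(\cZ_u\varphi),
\]
which equals~\eqref{eq:vargamma} by~\eqref{eq:Gamma}. This closes the induction.

It remains to pass from $\gamma_u^N$ to the estimators, which we do in the usual way (as in~\cite{DelMoral2004,KCJ}). Applying~\eqref{R3} to $w_u\varphi$ gives the CLT for $\rho_u^N(\varphi)$, with the stated variance because $\pi_v(\cZ_v\Gamma_{v,u}[w_u\varphi])=\gamma_u(w_u\varphi)=\rho_u(\varphi)$. In particular, $Z_u^N\to Z_u$ in probability. Next, $\psi:=Z_u^{-1}[\varphi-\mu_u(\varphi)]$ satisfies
\begin{equation}\label{eq:ratio}
\rho_u(\psi)=0,\qquad \mu_u^N(\varphi)-\mu_u(\varphi)=\frac{Z_u}{Z_u^N}\,\rho_u^N(\psi),
\end{equation}
so Slutsky's theorem gives the CLT for $\mu_u^N(\varphi)$ with variance $\sigma^2_{\rho_u}(\psi)=\sigma^2_{\mu_u}(\varphi)$. Lastly, $\Gamma_{v,u}$ leaves the coordinates in $\bE_v$ unchanged, whence
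\[
\pi_v(f\,\cZ_v\Gamma_{v,u}w_u)=\gamma_v(\Gamma_{v,u}[fw_u])=\gamma_u(fw_u)=Z_u\mu_u^v(f)\quad\forall f\in\Bb(\bE_v).
\]
That is, $\cZ_v\Gamma_{v,u}w_u=Z_u\,d\mu_u^v/d\pi_v$, and~\eqref{eq:Zclt} is the CLT for $\rho_u^N(1)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:rest} and~\ref{thm:cross}}\label{app:rest}

Both proofs use the regularity of the $\gamma_u^N$ established in Appendix~\ref{app:clt}.

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
Part (a) is~\eqref{R1} for $\gamma_u^N$ applied to $w_u\varphi$. For (b), we add to the induction hypothesis that, for some constant $L_\alpha$,
\begin{equation}\tag{R4}\label{R4}
\norm{N^{1/2}(\alpha^N-\alpha)(\varphi)}_p\leq L_\alpha\norm{\varphi}\quad\forall N\geq1,\enskip\varphi\in\Bb(S).
\end{equation}
In a product step, \eqref{eq:three} equals $A^N(\beta^N(\varphi))+B^N(\alpha(\varphi))$, and~\eqref{eq:mass} bounds $\beta^N(1)$ by a constant $m$. Conditioning on $\beta^N$ in the first term, we obtain~\eqref{R4} with constant $L_\alpha m+L_\beta\alpha(1)$.

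For a sampling step, we use Hoeffding's inequality~\cite{Hoeffding1963}: if $\xi_1,\dots,\xi_N$ are independent, centred, and bounded in absolute value by $a>0$, then $\mathbb{P}(|N^{-1/2}\sum_n\xi_n|\geq t)\leq2e^{-t^2/(2a^2)}$ for all $t>0$. Integrating, $\norm{N^{-1/2}\sum_n\xi_n}_p\leq c_pa$, where $c_p$ depends only on $p$. Applying this to $V_N$ in~\eqref{eq:two}, conditionally on $\alpha^N$, we obtain~\eqref{R4} with constant $L_\alpha\norm{Q1}+2bc_p$. Hence, \eqref{R4} holds for every $\gamma_u^N$, and (b) follows for $\rho_u^N$.

Now let $D:=\mu_u^N(\varphi)-\mu_u(\varphi)$. Rearranging~\eqref{eq:ratio},
\begin{equation}\label{eq:D}
D=(\rho_u^N-\rho_u)(\psi)+D\,(1-Z_u^N/Z_u).
\end{equation}
Since $|D|\leq2\norm{\varphi}$ and $\norm{\psi}\leq2\norm{\varphi}/Z_u$, the bound in (b) for $\rho_u^N$ implies that for $\mu_u^N$. The first term in~\eqref{eq:D} is centred by (a), so
\[
|\Ebb{D}|\leq\norm{D}_2\,\norm{1-Z_u^N/Z_u}_2,
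\]
and (c) follows from (b) with $p=2$.

By (b) with $p=4$, the fourth powers of the errors have expectations that are summable in $N$. They are therefore almost surely summable, and the errors tend to zero almost surely. In the Polish case, $\bE_u$ is itself Polish and its $\sigma$-algebra is the Borel one. On such a space, there is a countable family of bounded continuous functions such that probability measures converge weakly to $\mu_u$ as soon as their integrals of these functions converge to those under $\mu_u$~\cite[Section~II.6]{Parthasarathy1967}. Thus, almost surely, $\mu_u^N\to\mu_u$ and $\rho_u^N=Z_u^N\mu_u^N\to\rho_u$ weakly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Disjoint subtrees produce independent outputs, so this is~\eqref{eq:tensor} with $\alpha^N=\gamma_u^N$ and $\beta^N=\gamma_v^N$, divided by $N^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agapiou2017}
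S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} \textbf{32}, 405--431.

\bibitem{Chan2016}
H.~P. Chan, C.~W. Heng, and A.~Jasra (2016). Theory of segmented particle filters. \emph{Adv. in Appl. Probab.} \textbf{48}, 69--87.

\bibitem{Chopin2004}
N.~Chopin (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.} \textbf{32}, 2385--2411.

\bibitem{Corenflos2022}
A.~Corenflos, N.~Chopin, and S.~S\"arkk\"a (2022). De-Sequentialized Monte Carlo: a parallel-in-time particle smoother. arXiv:2202.02264.

\bibitem{Crisan2014}
D.~Crisan, J.~M\'iguez, and G.~R\'ios (2014). A simple scheme for the parallelization of particle filters and its application to the tracking of complex stochastic systems. arXiv:1407.8071.

\bibitem{DelMoral2004}
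P.~Del Moral (2004). \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, New York.

\bibitem{Douc2008}
R.~Douc and E.~Moulines (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. \emph{Ann. Statist.} \textbf{36}, 2344--2376.

\bibitem{Eberle2013}
A.~Eberle and C.~Marinelli (2013). Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. \emph{Probab. Theory Related Fields} \textbf{155}, 665--701.

\bibitem{Hoeffding1948}
W.~Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem{Hoeffding1963}
W.~Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.

\bibitem{Kuntz2022}
J.~Kuntz, F.~R. Crucinio, and A.~M. Johansen (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Stat. Comput.} \textbf{32}, 12.

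\bibitem{KCJ}
J.~Kuntz, F.~R. Crucinio, and A.~M. Johansen (2024). The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. \emph{Ann. Appl. Probab.} \textbf{34}, 1469--1523. arXiv:2110.15782.

\bibitem{Lindsten2017}
F.~Lindsten, A.~M. Johansen, C.~A. Naesseth, B.~Kirkpatrick, T.~B. Sch\"on, J.~A.~D. Aston, and A.~Bouchard-C\^ot\'e (2017). Divide-and-conquer with sequential Monte Carlo. \emph{J. Comput. Graph. Statist.} \textbf{26}, 445--458.

\bibitem{Liu2026}
Y.~Liu and R.~J.~B. Goudie (2026). Chained Markov melding using divide and conquer sequential Monte Carlo. arXiv:2605.22301.

\bibitem{Parthasarathy1967}
K.~R. Parthasarathy (1967). \emph{Probability Measures on Metric Spaces}. Academic Press, New York.

\bibitem{Schweizer2012}
N.~Schweizer (2012). Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators. arXiv:1204.2382.

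\end{thebibliography}

\end{document}
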